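\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\hpsi}{\widehat\psi}
\newcommand{\DB}{\mathrm{DB}}
\newcommand{\iid}{\mathrm{iid}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\title{On a Short Proof of Nonasymptotic Coverage for Treatment Effects in Randomized Experiments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Sandoval, Balakrishnan, Feller, Jordan, and Waudby-Smith on finite-sample confidence intervals for treatment effects with the optimal effective sample size. The proof uses one property of the design: swapping two units does not change its law. It needs no independence between batches, no martingale, and no imported concentration result, not even Hoeffding's lemma. The resulting interval is contained in the original one, and it is available under complete randomization with any arm sizes.
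\end{abstract}

\section{Introduction}

Random assignment allows an experimenter to quantify uncertainty about a causal effect without modeling the outcomes. When the outcomes are bounded, large-sample approximations can be avoided too: there are intervals $C_n$ for the average treatment effect $\psi$ with
\[
\PP(\psi\in C_n)\ge 1-\alpha\qquad\text{at every sample size } n.
\]
Their width depends on the probability of treatment $\pi\le 1/2$. Applying Hoeffding's inequality \cite{hoeffding} unit by unit, as in \cite{aronow,ding}, gives a width of order $1/\sqrt{n\pi^2}$, whereas the central limit theorem suggests $1/\sqrt{n\pi}$.

The main theorem of Sandoval et al.\ \cite[Theorem 3.1]{sandoval} attains the second rate. They split the experiment into small random batches, which are conditionally independent, and apply Hoeffding's lemma to each batch. Freidling \cite[Proposition 4.1]{freidling} later obtained a narrower design-based interval under complete randomization from the Hoeffding--Serfling inequality \cite{serfling,bardenet}. Both routes first reorganize the dependent assignments, into independent blocks or into a martingale, and then invoke Hoeffding's lemma.

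Here we show that both stages can be skipped. We write the estimator as a weighted sum of outcomes and look at how it changes when two units trade weights. Summed over all pairs, these changes give a multiple of the estimation error. Each of them is at most the difference between the two weights. These two facts imply a Gaussian tail bound.

The device that turns such facts into a tail bound is Chatterjee's version of Stein's exchangeable pairs \cite{chatterjee}, and we reprove the few lines that we need. Gan, Do, and Tran \cite{gan} used it for weighted sums of a single permuted sequence. Our contribution is the observation that it handles two potential outcomes per unit at no cost, and that the result contains the theorem of \cite{sandoval} with its exact constant. Section~\ref{sec:ci} gives the whole proof. Section~\ref{sec:lower} adds a brief argument that the rate is optimal for estimation.

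\section{Preliminaries}

Unit $i\in\{1,\dots,n\}$ has potential outcomes $Y_i(0),Y_i(1)\in[0,1]$, receives the assignment $Z_i\in\{0,1\}$, and reveals $Y_i=Y_i(Z_i)$. Put $n_1=\sum_iZ_i$ and $n_0=n-n_1$, and fix $\alpha\in(0,1)$. In the \emph{design-based setting} the potential outcomes are constants $y_i(0),y_i(1)$. In the \emph{i.i.d.\ setting} the pairs $(Y_i(0),Y_i(1))$ are independent with a common law. The respective targets are
\[
\psi_\DB=\frac1n\sum_{i=1}^n[y_i(1)-y_i(0)]
\qquad\text{and}\qquad
\psi_\iid=\E[Y_1(1)-Y_1(0)].
\]
The letter $\psi$ stands for the target of the setting at hand, and $\|\cdot\|$ is the Euclidean norm.

\begin{definition}[Exchangeable weights]\label{def:weights}
A random vector $W\in\mathbb R^n$ is a vector of \emph{exchangeable weights} if
\begin{enumerate}
\item[(a)] $(Z,W)$ is independent of the potential outcomes;
\item[(b)] the weights of the treated units are nonnegative and sum to $1$, and those of the control units are nonpositive and sum to $-1$;
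\item[(c)] swapping any two coordinates of $W$ leaves its law unchanged.
\end{enumerate}
The associated estimator is $\hpsi_W=\sum_iW_iY_i$.
\end{definition}

\subsection{Complete and Bernoulli randomization}

\emph{Complete randomization} treats a uniformly chosen set of $n_1=n\pi$ units, where $0<n_1<n$. \emph{Bernoulli randomization} treats the units independently, each with probability $\pi$. The difference in means $\hpsi$ has the weights
\begin{equation}\label{eq:dim}
W_i=\frac{Z_i}{n_1}-\frac{1-Z_i}{n_0},
\qquad\text{so that}\qquad
\|W\|^2=\frac1{n_1}+\frac1{n_0}.
\end{equation}
Under complete randomization these are exchangeable weights, and $\hpsi$ is the Horvitz--Thompson estimator.

\subsection{Mini-batch complete randomization}

This design \cite[Section 2.2]{sandoval} partitions the units uniformly at random into batches $g$ of prescribed sizes $m_g$. It then treats $k_g$ uniformly chosen units in each batch, independently across batches, where $0<k_g<m_g$. The Horvitz--Thompson estimator $\hpsi'$ of \cite[Definition 2.8]{sandoval} uses the propensity score $k_g/m_g$ in batch $g$. That is, $\hpsi'=\hpsi_W$ with
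\begin{equation}\label{eq:mbcr}
W_i=\frac{m_g}{n}\left(\frac{Z_i}{k_g}-\frac{1-Z_i}{m_g-k_g}\right),\qquad i\in g.
\end{equation}
These are exchangeable weights: (a) and (c) hold because the procedure ignores the outcomes and the labels of the units, and (b) holds because $\sum_gm_g=n$.

The sizes in \cite{sandoval}, for $\pi=n_1/n\le1/2$, are as follows. There are $T=n_1-\bar n_1$ batches of size $G=\lceil1/\pi\rceil$ with one treated unit each, and a last batch of size $\bar G=n-TG$ with $\bar n_1$ treated units. If $1/\pi$ is an integer, then $\bar n_1=\bar G=0$ and the last batch is absent. Otherwise $\bar n_1=1$ if $n-(n_1-1)G\ge2$, and $\bar n_1=2$ if not. When the last batch is present, the design and the estimator are defined only if $\bar G>\bar n_1$. We take this as understood whenever they are mentioned.

\section{Confidence Intervals from Swapping Two Units}\label{sec:ci}

We first state the theorem to be proved, and then the more general statement that our argument delivers.

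\begin{theorem}[Sandoval et al.\ {\cite[Theorem 3.1]{sandoval}}]\label{thm:source}
Under mini-batch complete randomization, in both the design-based and the i.i.d.\ setting,
\[
\PP\left(|\hpsi'-\psi|\le\sqrt{\frac{TG^2+\bar G^2}{n}}\,\sqrt{\frac{2\log(2/\alpha)}{n}}\right)\ge1-\alpha .
\]
\end{theorem}

\begin{theorem}\label{thm:main}
For any exchangeable weights $W$, in both settings,
\[
\PP\left(|\hpsi_W-\psi|\le\|W\|\sqrt{\log(2/\alpha)}\right)\ge1-\alpha .
\]
\end{theorem}

Inserting \eqref{eq:dim} gives the effective sample size $n\pi$ with no reference to batches.

\begin{corollary}\label{cor:cr}
Under complete randomization with any $0<n_1<n$, in both settings,
\[
\left[\hpsi\pm\sqrt{\frac{\log(2/\alpha)}{n\pi(1-\pi)}}\right]
\]
contains $\psi$ with probability at least $1-\alpha$.
\end{corollary}

When $1/\pi$ is an integer, this interval is narrower than that of Theorem~\ref{thm:source} by the factor $\sqrt{2(1-\pi)}$. It also applies where the mini-batch design does not exist, for example when $n=100$ and $n_1=40$, which would give $\bar G=-14$.

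\begin{proof}[Proof of Theorems \ref{thm:source} and \ref{thm:main}]
Put $D=(\hpsi_W-\psi)/\|W\|$. This variable is bounded, since (b) gives $|\hpsi_W|\le1$ and $\|W\|\ge2/\sqrt n$. Step 1 reduces Theorem~\ref{thm:main} to two relations, Steps 2 and 3 check them in the two settings, and Step 4 deduces Theorem~\ref{thm:source}.

\step{Step 1: From symmetry to a tail bound.}
Suppose that we have a constant $a>0$ and finitely many variables $D_r$, with $(D,D_r)$ distributed as $(D_r,D)$ for each $r$, such that
\begin{equation}\label{eq:two}
\sum_r\E[D-D_r\mid D]=aD
\qquad\text{and}\qquad
\sum_r(D-D_r)^2\le a .
\end{equation}
For $\lambda\ge0$,
\begin{align*}
\E\big[(D-D_r)e^{\lambda D}\big]
&=\tfrac12\,\E\big[(D-D_r)(e^{\lambda D}-e^{\lambda D_r})\big]\\
&\le\tfrac\lambda4\,\E\big[(D-D_r)^2(e^{\lambda D}+e^{\lambda D_r})\big]
=\tfrac\lambda2\,\E\big[(D-D_r)^2e^{\lambda D}\big].
\end{align*}
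The equalities hold by symmetry. The inequality is the trapezoid bound $\int_y^xe^u\,du\le\frac12(x-y)(e^x+e^y)$ for $x\ge y$. Summing over $r$ and using \eqref{eq:two}, we find that $M(\lambda)=\E e^{\lambda D}$ satisfies $M'(\lambda)\le\frac\lambda2M(\lambda)$. Since $M(0)=1$, it follows that $M(\lambda)\le e^{\lambda^2/4}$. Markov's inequality at $\lambda=2t$ gives $\PP(D\ge t)\le e^{-t^2}$ for $t\ge0$. The same argument applies to $-D$, and taking $t^2=\log(2/\alpha)$ gives the conclusion of Theorem~\ref{thm:main}.

\step{Step 2: Swapping two units in the design-based setting.}
Define
\[
h_i(w)=\begin{cases}w\,y_i(1),&w\ge0,\\ w\,y_i(0),&w<0.\end{cases}
\]
By (b), we have $\sum_ih_i(W_i)=\hpsi_W$ and $\sum_jh_i(W_j)=y_i(1)-y_i(0)$. In particular, $D$ is a function of $W$. For each ordered pair $(i,j)$, let $D_{ij}$ be its value after $W_i$ and $W_j$ are swapped. The swap is its own inverse and preserves the law of $W$, so $(D,D_{ij})$ is distributed as $(D_{ij},D)$. It also preserves $\|W\|$, so
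\begin{equation}\label{eq:swap}
\|W\|(D-D_{ij})=\big[h_i(W_i)-h_i(W_j)\big]-\big[h_j(W_i)-h_j(W_j)\big].
\end{equation}
Summed over all $(i,j)$, the first bracket gives $n(\hpsi_W-\psi)$ and the second gives its negative. Hence $\sum_{i,j}(D-D_{ij})=2nD$.

The functions $h_i$ are continuous with slopes in $[0,1]$. Both brackets therefore lie between $0$ and $W_i-W_j$, and they differ by at most $|W_i-W_j|$. Since $\sum_iW_i=0$,
\[
\sum_{i,j}(D-D_{ij})^2\le\frac{1}{\|W\|^2}\sum_{i,j}(W_i-W_j)^2=2n .
\]
Thus \eqref{eq:two} holds with $a=2n$.

\step{Step 3: Swapping in a fresh unit in the i.i.d.\ setting.}
Let $D_i$ be the value of $D$ after the potential outcomes of unit $i$ are replaced by an independent copy $(Y_i'(0),Y_i'(1))$. By (a), $(D,D_i)$ is distributed as $(D_i,D)$. We have
\[
\|W\|(D-D_i)=W_i\big[Y_i-Y_i'(Z_i)\big],
\]
so $\sum_i(D-D_i)^2\le1$. Given $Z$, $W$, and the original outcomes, $\sum_iW_iY_i'(Z_i)$ has mean $\psi$ by (b). Thus \eqref{eq:two} holds with $a=1$, and Theorem~\ref{thm:main} is proved.

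\step{Step 4: Computing the norm.}
For the weights \eqref{eq:mbcr},
\[
\|W\|^2=\sum_g\frac{m_g^2}{n^2}\left(\frac1{k_g}+\frac1{m_g-k_g}\right)\le\frac{2(TG^2+\bar G^2)}{n^2}.
\]
So Theorem~\ref{thm:main} implies Theorem~\ref{thm:source}.
\end{proof}

To see what has been removed, recall that the proof in \cite{sandoval} conditions on the partition and then relies on four facts: the independence of the batch sums, the conditional unbiasedness of $\hpsi'$ (their Proposition 2.9), a bound on the range of each batch sum (their Appendix D.4), and Hoeffding's lemma. To reach the difference in means under complete randomization, it also needs the equivalence of the two designs (their Proposition 2.6) and an integer value of $1/\pi$. The proof in \cite{freidling} avoids batches, but the Hoeffding--Serfling inequality that it quotes rests on a martingale construction together with Hoeffding's lemma.

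The proof above uses none of these. Its only estimate on the exponential function is the trapezoid bound, and the batch sizes enter only through a norm. A reader who takes Hoeffding's inequality for granted can of course shorten the batch argument. The corresponding concession here, taking Chatterjee's theorem for granted, deletes Step 1.

\begin{remark}[Origin of the steps]
Step 1 is a special case of \cite[Theorem 1.5(ii)]{chatterjee}, with the same proof. Transposing two coordinates and redrawing one are the standard exchangeable pairs; see Proposition 1.1 and Section 1.5 there. If $y_i(1)=y_i(0)$ for all $i$, the design-based half of Theorem~\ref{thm:main} reduces to the inequality of \cite{gan}, as stated in \cite[Section 4.2]{barber}. The ingredient specific to treatment effects is the function $h_i$. The sign of a weight selects the potential outcome, and the slopes stay in $[0,1]$ whichever one is selected.
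\end{remark}

\begin{remark}[Bernoulli randomization]
Given $n_1$, Bernoulli randomization is complete randomization. Corollary~\ref{cor:cr} therefore holds under that design with $n_1/n$ in place of $\pi$, provided we report $[-1,1]$ when an arm is empty. This gives the rate $1/\sqrt{n\pi}$ for large $n$. The interval is centered at the difference in means, so it differs from the sub-Bernoulli interval of \cite[Theorem 3.5]{sandoval}.
\end{remark}

\section{Information-Theoretic Lower Bounds}\label{sec:lower}

Expanding $\E e^{\pm\lambda D}\le e^{\lambda^2/4}$ at $\lambda=0$ gives $\E D^2\le1/2$. Under complete randomization, the root mean square error of $\hpsi$ is thus at most $1/\sqrt{2n\pi(1-\pi)}$. Sandoval et al.\ \cite[Section 4]{sandoval} prove a lower bound of this order in the i.i.d.\ setting by Le Cam's method. They transfer it to the design-based setting at the cost of subtracting a term of order $1/\sqrt n$. The classical beta--binomial Bayes calculation treats both settings at once and subtracts nothing.

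\begin{proposition}\label{prop:lower}
Fix a design that is independent of the potential outcomes and has $\E n_1=n\pi$. In either setting, every estimator $\widetilde\psi$ satisfies
\[
\sup\ \E\big[(\widetilde\psi-\psi)^2\big]\ge\frac{(1-\pi)^2}{6(n\pi+2)},
\]
where the supremum is over finite populations or outcome laws, respectively. If $\pi\le1/2$ and $n\pi\ge1$, the right side is at least $1/(72n\pi)$.
\end{proposition}

Appendix~\ref{app:lower} contains the proof. Much finer minimax results are known for bounded outcomes: see Hodges and Lehmann \cite{hodges} for survey sampling, and Sudijono, Dobriban, and Tchetgen Tchetgen \cite{sudijono} for experiments in which the design is optimized as well.

\section{Discussion}

The effective sample size $n\pi$ comes from the norm of the estimator's weights, and the symmetry of the design is enough to turn that norm into a confidence interval. One argument therefore covers mini-batch, complete, and Bernoulli randomization.

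The earlier methods keep some advantages. The batch argument of \cite{sandoval} extends beyond the statement of Theorem~\ref{thm:source}, to nonrandom batches and to independent units with different laws, which we have not treated. In the design-based setting, Freidling's interval \cite[Proposition 4.1]{freidling} is narrower than that of Corollary~\ref{cor:cr} by a factor that tends to $\sqrt2$. For a single exchangeable sequence with general weights, Barber \cite{barber} and Lee and Kim \cite{lee} gain the same limiting factor over \cite{gan}, by longer arguments.

We have also left aside the Studentized intervals of \cite{sandoval}. Step 2 replaces the squares of the differences \eqref{eq:swap} by their worst case. It would be interesting to know whether estimating their sum from the data gives a variance-adaptive interval with an equally short proof.

\begin{thebibliography}{99}

\bibitem{aronow} P.~M. Aronow, J.~M. Robins, T.~Saarinen, F.~S\"avje, and J.~Sekhon. Nonparametric identification is not enough, but randomized controlled trials are. \emph{Observational Studies}, 2025.

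\bibitem{barber} R.~F. Barber. Hoeffding and Bernstein inequalities for weighted sums of exchangeable random variables. arXiv:2404.06457, 2024.

\bibitem{bardenet} R.~Bardenet and O.-A. Maillard. Concentration inequalities for sampling without replacement. \emph{Bernoulli}, 21(3):1361--1385, 2015.

\bibitem{chatterjee} S.~Chatterjee. Stein's method for concentration inequalities. \emph{Probability Theory and Related Fields}, 138:305--321, 2007. arXiv:math/0604352.

\bibitem{ding} P.~Ding. What randomization can and cannot guarantee. \emph{Observational Studies}, 2025.

\bibitem{freidling} T.~Freidling. Randomization inference with concentration inequalities. arXiv:2609.18586, 2026.

\bibitem{gan} L.~Gan, T.~T. Do, and T.~D. Tran. Fast dimension reduction through random permutation. In \emph{IEEE International Conference on Image Processing}, 2010.

\bibitem{hodges} J.~L. Hodges and E.~L. Lehmann. Minimax estimation in simple random sampling. In \emph{Statistics and Probability: Essays in Honor of C.~R. Rao}. North-Holland, 1982.

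\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem{lee} S.~Lee and I.~Kim. A sharper Hoeffding bound for weighted sums of exchangeable random variables. arXiv:2608.04900, 2026.

\bibitem{sandoval} R.~J. Sandoval, S.~Balakrishnan, A.~Feller, M.~I. Jordan, and I.~Waudby-Smith. On nonasymptotic confidence intervals for treatment effects in randomized experiments. arXiv:2601.11744, 2026.

\bibitem{serfling} R.~J. Serfling. Probability inequalities for the sum in sampling without replacement. \emph{The Annals of Statistics}, 2(1):39--48, 1974.

\bibitem{sudijono} T.~Sudijono, E.~Dobriban, and E.~Tchetgen Tchetgen. Sharp minimax theory for randomized experiments. arXiv:2608.13822, 2026.

\end{thebibliography}

\appendix
\section{Proof of the lower bound}\label{app:lower}

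\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Draw $\theta$ uniformly from $[0,1]$. Given $\theta$, let the $Y_i(1)$ be independent Bernoulli$(\theta)$ variables, and put $Y_i(0)=0$. This defines a prior on outcome laws and also a prior on finite populations. In each setting the worst-case risk is at least the Bayes risk $\E\Var(\psi\mid\mathcal F)$, where $\mathcal F$ denotes the observed data.

Given $Z$, the number $S$ of treated units with outcome $1$ is uniform on $\{0,\dots,n_1\}$. The posterior law of $\theta$ is Beta$(S+1,n_1-S+1)$. Hence
\[
\E\big[\Var(\theta\mid\mathcal F)\bigm| Z\big]
=\frac1{n_1+1}\sum_{s=0}^{n_1}\frac{(s+1)(n_1-s+1)}{(n_1+2)^2(n_1+3)}
=\frac1{6(n_1+2)} .
\]
Now $\psi_\iid=\theta$ and $\E[\psi_\DB\mid\theta,\mathcal F]=(S+n_0\theta)/n$. By the law of total variance, $\Var(\psi\mid\mathcal F)\ge(n_0/n)^2\Var(\theta\mid\mathcal F)$ in both settings. The Cauchy--Schwarz inequality then gives
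\[
\E\Var(\psi\mid\mathcal F)\ge\E\left[\frac{(n_0/n)^2}{6(n_1+2)}\right]\ge\frac{(\E[n_0/n])^2}{6\,\E[n_1+2]}=\frac{(1-\pi)^2}{6(n\pi+2)}.\qedhere
\]
\end{proof}

\end{document}
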